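# Iterative Methods for General Nonlinear Quasi-Variational Inequalities That Are Strongly Monotone Relative to an Unknown Potential

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the general nonlinear quasi-variational inequality with Lipschitz operators $T,A,g$ and a Lipschitz moving set $m(u)+K$ in a Hilbert space. We replace the strong monotonicity of $T$ and $g$, and the usual smallness condition, by two weaker assumptions. The operators $T-A$ and $g-m$ form a strongly monotone pair, and one of them forms such a pair with the Lipschitz gradient of some function. This function may be nonconvex and need not be known. We prove that there is a unique solution and that an explicit projection method, given the constants in these assumptions, converges linearly at a rate independent of the dimension. Its cost is exponential in a power of a condition number, and we show that every deterministic method has exponential worst-case cost. A second method has polynomial cost when one of the two operators is close to an expansive gradient.

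**Keywords:** Quasi-variational inequalities, projection methods, monotone pairs, nonconvex potentials, linear convergence.

## 1 INTRODUCTION

Since the work of Stampacchia, variational inequalities have been a standard model for equilibria under constraints. Bensoussan and Lions [2] allowed the constraint set to move with the unknown, which leads to quasi-variational inequalities.

Al-Shemas [1, Theorem 4.1] proved that a relaxed projection method converges for the general nonlinear quasi-variational inequality, problem (2) below. In that theorem $T,g$ are strongly monotone with constants $\alpha,\eta$, the operators $T,g,A,m$ are Lipschitz with constants $\beta,\sigma,\gamma,\nu$, and
$$\sqrt{1-2\alpha\rho+\beta^2\rho^2}+\gamma\rho<1-2\nu-2\sqrt{1-2\eta+\sigma^2}\tag{1}$$
for some $\rho>0$. (We place $\gamma\rho$ outside the root, as in the proof in [1].) For $g=I$ and $A=0$, Nesterov and Scrimali [3] reached the range $\nu<\alpha/\beta$. Wachsmuth [4] showed that this range is sharp and enlarged it for gradients of convex functions.

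Further progress needs assumptions of another kind. The methods of He [5], Le, Dao and Théra [6], and Le, Mazgouri and Théra [7] use monotonicity of a pair of operators. They are implicit, and both members of the pair must be available. The explicit methods of Smith and Jalilzadeh [8] impose monotonicity-type conditions on the projection residual. Alacaoglu, Kim and Wright [9] treat $L$-Lipschitz cohypomonotone operators with parameter below $1/L$, which excludes negative eigenvalues. Hamiltonian gradient descent [10] handles some nonconvex saddle problems, but uses Lipschitz continuous second derivatives.

Here we assume that the data are Lipschitz, that $(T-A,g-m)$ is a strongly monotone pair, and that one of these two operators forms a strongly monotone pair with a Lipschitz gradient $\nabla h$. The function $h$ may be nonconvex and is never evaluated. The hypotheses of [1] imply ours with $h=\frac12\|\cdot\|^2$. We prove three results.

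- The solution exists and is unique, and an explicit projection method converges for all the relaxation sequences allowed in [1]. For constant relaxation the rate is linear. With $\kappa$ the condition number in (C2) below, an iteration uses one projection and $\exp(O(\kappa^4\log2\kappa))$ evaluations, up to a logarithmic factor (Theorem 4.1).
- The cost is polynomial under the stronger condition (C3), which still covers (1) and the ranges of [3,4] just mentioned (Theorem 4.2).
- In the full class, every deterministic method needs $\exp(\Omega(\kappa))$ evaluations in the worst case (Theorem 4.3).

We know of no earlier explicit method that converges on this whole class. The first method is of theoretical interest rather than practical use, and the gap between the exponents $\kappa$ and $\kappa^4\log 2\kappa$ remains open.

Several ingredients have precedents. The outer iteration rests on Campanato's nearness of operators [11]. Steps of both signs were used for convex-concave problems by Shugart and Altschuler [12]. The merit function in Lemma 4.1 is akin to Peng's D-gap function [13]. Stabilization by step sizes of widely different orders goes back to Fisher and Fuller [14]. The lower bound combines Nemirovsky's resisting oracle [15] with a potential-theoretic estimate of the kind surveyed in [16].

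## 2 PRELIMINARIES AND FORMULATION

Let $H\neq\{0\}$ be a real Hilbert space, let $K\subset H$ be nonempty, closed and convex, and let $T,A,g,m:H\to H$ be Lipschitz. Put $K(u)=m(u)+K$. We seek $u\in H$ such that
$$g(u)\in K(u),\qquad \langle Tu-A(u),\,y-g(u)\rangle\ge0\quad\forall y\in K(u).\tag{2}$$
In [1] the test points are written as $y=g(v)$. This is equivalent when $g$ is onto, as it is under the hypotheses of [1]. We set
$$F=T-A,\qquad G=g-m,$$
with Lipschitz constants $L_F$ and $L_G$.

**Definition 2.1.** A pair $(V,W)$ of operators on $H$ is *strongly monotone* with constant $\mu>0$ if
$$\langle Vu-Vv,Wu-Wv\rangle\ge\mu\|u-v\|^2\quad\forall u,v\in H.$$
An operator $V$ is *expansive* with constant $\ell>0$ if $\|Vu-Vv\|\ge\ell\|u-v\|$ for all $u,v\in H$.

Both members of a strongly monotone pair of Lipschitz operators are expansive. We use the following conditions, in which $V$ will be $G$ or a positive multiple of $F$.

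**(C1)** The pair $(F,G)$ is strongly monotone with constant $\mu$.

**(C2)** $V$ is $L$-Lipschitz, and there is a differentiable $h:H\to\mathbb R$ with $1$-Lipschitz gradient such that $(V,\nabla h)$ is strongly monotone with constant $L/\kappa$.

**(C3)** $V=\nabla\varphi+E$, where $\nabla\varphi$ is $\Lambda$-Lipschitz and expansive with constant $\ell$, the operator $E$ is $k$-Lipschitz, and $\theta:=k/\ell<1/\sqrt2$. In this case we put $L=\Lambda+k$.

In (C2) we have $\kappa\ge1$, and $V$ is expansive with constant $L/\kappa$. Multiplying $V$ by a positive number does not change $\kappa$, $\theta$ or $L/\ell$.

### SPECIAL CASES

**I.** Let $G=c_1(I+E_1)$ and $F=c_2(I+E_2)$, where $c_i>0$, $E_i$ is $k_i$-Lipschitz, and $k_1^2+k_2^2<1$. The increments of $G$ and $F$ have lengths at least $c_i(1-k_i)\|u-v\|$ and make angles at most $\arcsin k_i$ with $u-v$. These two angles add up to less than $\pi/2$, so (C1) holds. Since $\min k_i<1/\sqrt2$, one of the two operators satisfies (C3) with $\varphi=\frac{c_i}2\|\cdot\|^2$.

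(a) In the setting of [1], take $c_1=1$, $c_2=1/\rho$ and $k_1=\nu+\sqrt{1-2\eta+\sigma^2}$, and let $k_2$ be the left side of (1). Then (1) reads $2k_1+k_2<1$.

(b) For $g=I$ and $A=0$, take $c_1=1$, $c_2=\beta^2/\alpha$, $k_1=\nu$ and $k_2=\sqrt{1-\alpha^2/\beta^2}$. This gives the range $\nu<\alpha/\beta$ of [3].

**II.** If $F$ or $G$ is the gradient of any function, then (C1) alone implies (C3) for that operator, with $E=0$. This covers [4, Lemma 3.5], whose proof establishes (C1).

**III.** Condition (C2) holds in each of the following cases.

(a) $V=\nabla\varphi+E$ as in (C3), but only with $k<\ell$. Indeed, $(V,\nabla\varphi)$ is strongly monotone with constant $\ell(\ell-k)$. In particular, (C3) implies (C2).

(b) $V=\Psi\circ\nabla\varphi$, where $\Psi$ is strongly monotone and Lipschitz, and $\nabla\varphi$ is expansive and Lipschitz. No relation between the constants is needed.

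(c) $V$ is a real matrix with no eigenvalue on the imaginary axis. By the inertia theorem [17], $SV+V^{\mathsf T}S$ is positive definite for some symmetric $S$.

**IV.** The potential cannot always be taken quadratic. On $\mathbb R^2=\mathbb C$, let $\varphi(re^{it})=\frac12r^2\cos(2t+\frac12\log r)$. Then
$$V(re^{it}):=\nabla\varphi(re^{it})=\left(1-\tfrac i8\right)re^{-i(t+\frac12\log r)}+\tfrac i8\,re^{i(3t+\frac12\log r)}.$$
Apart from their coefficients, the first term is a $\frac32$-Lipschitz involution and the second is $\frac72$-Lipschitz. Hence $V$ is expansive with constant $\frac23-\frac7{16}>0$ and satisfies (C3). But $V(e^{2\pi}u)=-e^{2\pi}V(u)$. So $V$ forms a strongly monotone pair with no linear operator, and it is not differentiable at its zero.

We shall use three standard facts.

**Lemma 2.1.** *We have $x=P_Kz$ if and only if $x\in K$ and $\langle x-z,y-x\rangle\ge0$ for all $y\in K$. The operators $P_K$ and $I-P_K$ are nonexpansive, and $P_{K(u)}z=m(u)+P_K(z-m(u))$.*

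**Lemma 2.2.** *If $\nabla\varphi$ is $\Lambda$-Lipschitz, then $B(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$ satisfies $|B(y,x)|\le\frac\Lambda2\|y-x\|^2$.*

**Lemma 2.3.** *A strongly monotone Lipschitz operator on $H$ is a bijection.*

## 3 ITERATIVE METHODS

For $\rho>0$, define the residual
$$R(u)=g(u)-P_{K(u)}[g(u)-\rho Tu+\rho A(u)]=Gu-P_K[Gu-\rho Fu].$$
Lemma 2.1 gives the usual reformulation.

**Lemma 3.1.** *A point $u$ solves (2) if and only if $R(u)=0$.*

The method of [1] is $u_{n+1}=u_n-\alpha_nR(u_n)$. It has to be changed for our class. For example, $T=g=-I$, $A=m=0$ and $K=H$ satisfy (C1)–(C3), but give $u_{n+1}=(1+\alpha_n\rho)u_n$.

**Lemma 3.2.** *Assume (C1). Let either $V=G$ and $\rho=\mu/L_F^2$, or $V=\rho F$ and $\rho=L_G^2/\mu$. Then*
$$\|(V-R)u-(V-R)v\|\le q\|Vu-Vv\|\quad\forall u,v\in H,\tag{3}$$
*with $q=\sqrt{1-\mu^2/(L_FL_G)^2}<1$.*

**Proof.** Put $a=Gu-Gv$ and $b=Fu-Fv$. The operator $V-R$ equals $P_K(G-\rho F)$ in the first case and $-(I-P_K)(G-\rho F)$ in the second. So the left side of (3) is at most $\|a-\rho b\|$. In the first case,
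$$\|a-\rho b\|^2\le\|a\|^2-\mu^2L_F^{-2}\|u-v\|^2\le q^2\|a\|^2.$$
In the second case, $\|a-\rho b\|^2\le\|\rho b\|^2-L_G^2\|u-v\|^2\le q^2\|\rho b\|^2$. $\square$

From now on we fix $\rho>0$, $V\in\{G,\rho F\}$ and $q\in[0,1)$ satisfying (3). This inequality suggests the implicit scheme $Vu_{n+1}=Vu_n-\alpha_nR(u_n)$. Both algorithms replace the implicit equation by a fixed number of explicit steps.

### 3.1 Projection Method with a Chain of Trial Points

Under (C2), put
$$M=\lceil128\kappa^4\rceil,\qquad\omega=\frac1{4M^3}.$$
Given a target $w\in H$ and $z=(z_0,\dots,z_M)\in H^{M+1}$, define
$$x_1=z_0,\qquad x_{j+1}=x_j+\tfrac12(-1)^jz_j,\qquad v_j=\frac{Vx_j-w}{L}\qquad(1\le j\le M).$$
For $1\le j<M$, let $\delta_j=z_j-z_{j+1}$ and $d_j=v_{j+1}-v_j$. Let $\delta_M=z_M$ and $d_0=d_M=0$. Set
$$D_0=4\Big(z_0-\frac1M\sum_{j=1}^Mx_j\Big),\qquad D_j=\delta_j+\frac{d_j-d_{j-1}}{4\kappa}-\frac{v_j}{32\kappa^3}\quad(1\le j\le M).$$
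A *chain step* replaces $z$ by $z^+$, where
$$z_j^+=z_j-\omega^{M+1-j}D_j\qquad(0\le j\le M).\tag{4}$$

**Algorithm 3.1.** Choose $u_0\in H$, numbers $\alpha_n\in[0,1]$ and a positive integer $J$. Given $u_n$, put
$$w_n=Vu_n-\alpha_n\{g(u_n)-P_{K(u_n)}[g(u_n)-\rho Tu_n+\rho A(u_n)]\}.\tag{5}$$
Starting from $z=(u_n,0,\dots,0)$, make $J$ chain steps with target $w_n$. Let $u_{n+1}$ be the final value of $z_0$.

To explain the construction, suppose that $Vx^*=w$. If each $z_j$ were equal to $\nabla h(x_j)-\nabla h(x^*)$, the chain would consist of alternating descent and ascent steps for a tilt of $h$. Since $h$ is unknown, the $z_j$ are only estimates of these gradients. The corrections $D_j$ come from inequalities that the true gradients must satisfy.

### 3.2 Projection Method with Alternating Steps

Under (C3), the alternating steps can be applied to $V$ itself. Put $\chi=\sqrt{1-\theta^2}-\theta\in(0,1]$ and $\epsilon=\chi/(4L)$, and consider
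$$x_{i+1}=x_i+(-1)^i\epsilon\,(Vx_i-w),\qquad i\ge0.\tag{6}$$

**Algorithm 3.2.** Choose $u_0$, $\alpha_n$ and $J$ as above. Given $u_n$, compute $w_n$ by (5). Run (6) with $x_0=u_n$ and $w=w_n$, and let $u_{n+1}=x_J$.

## 4 CONVERGENCE THEOREMS

We begin with the alternating steps, since they also give the existence of a solution.

**Lemma 4.1.** *Let $V$ be any operator satisfying (C3), and put $\tau=\chi^3\ell^2/(160L^2)$. For all $x_0,w\in H$, the sequence (6) satisfies*
$$\|Vx_i-w\|\le\sqrt2\,(1-\tau)^{i/2}\|Vx_0-w\|.$$
*Moreover, $V$ is a bijection.*

**Proof.** With $B$ as in Lemma 2.2, put $p_i=x_{i+1}-x_i$ and
$$\Theta_i=\frac{\|p_i\|^2}{2\epsilon}+(-1)^i\Big[B(x_{i+1},x_i)+\tfrac12\langle p_i,Ex_{i+1}-Ex_i\rangle\Big].$$
The bracket has modulus at most $\frac L2\|p_i\|^2$, and $\epsilon L\le\frac14$. Therefore
$$\frac{3\|p_i\|^2}{8\epsilon}\le\Theta_i\le\frac{5\|p_i\|^2}{8\epsilon}.\tag{7}$$

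Fix $i$, and write $p=p_i$ and
$$s=\nabla\varphi(x_{i+1})-\nabla\varphi(x_i),\quad e=Ex_{i+1}-Ex_i,\quad e'=Ex_{i+2}-Ex_i,\quad d=s+e.$$
Then $\xi:=x_{i+2}-x_i=-(-1)^i\epsilon d$ and $p_{i+1}=\xi-p$. We have
$$\frac{\|p_{i+1}\|^2-\|p\|^2}{2\epsilon}=\frac\epsilon2\|d\|^2+(-1)^i\langle d,p\rangle,$$
$$B(x_{i+2},x_{i+1})+B(x_{i+1},x_i)=B(x_{i+2},x_i)-\langle s,\xi-p\rangle,$$
$$\langle p_{i+1},e'-e\rangle+\langle p,e\rangle=\langle\xi-p,e'\rangle-\langle\xi,e\rangle+2\langle p,e\rangle.$$
Substituting these identities gives
$$\Theta_{i+1}-\Theta_i=-\frac\epsilon2\langle d,s\rangle-(-1)^iB(x_{i+2},x_i)+\frac{(-1)^i}2\langle p-\xi,e'\rangle.$$

Now $\|d-s\|\le k\|p\|\le\theta\|s\|$. Hence $\frac14\|s\|\le\|d\|\le2\|s\|$, and
$$2\langle d,s\rangle\ge\|d\|^2+(1-\theta^2)\|s\|^2\ge2\sqrt{1-\theta^2}\,\|d\|\|s\|.$$
Using $\|e'\|\le k\epsilon\|d\|$, Lemma 2.2 and (7), we obtain
$$\Theta_{i+1}-\Theta_i\le-\frac\epsilon2\|d\|\big(\chi\|s\|-\epsilon L\|d\|\big)\le-\frac{\epsilon\chi\ell^2}{16}\|p\|^2\le-\tau\Theta_i.$$
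Since $\|p_i\|=\epsilon\|Vx_i-w\|$, the estimate follows from (7).

Finally, $V$ is expansive with constant $\ell-k$. So $V$ is injective, the sequence $(x_i)$ is Cauchy, and its limit solves $Vx=w$. $\square$

**Lemma 4.2.** *Under (C2) and (3), $V$ is a bijection and (2) has exactly one solution.*

**Proof.** The gradient $\nabla h$ is Lipschitz and expansive, so it is a bijection by Lemma 4.1 with $E=0$. The operator $V\circ(\nabla h)^{-1}$ is strongly monotone and Lipschitz, so $V$ is a bijection by Lemma 2.3. By (3), $(V-R)\circ V^{-1}$ is a contraction. Its fixed points are the points $Vu$ with $R(u)=0$, and Lemma 3.1 applies. $\square$

In the proofs of the next two lemmas we fix $w$ and translate the space so that $V^{-1}w=0$. The chain steps commute with this translation. We also subtract a linear function from $h$ so that $\nabla h(0)=0$. Put
$$s_j=\nabla h(x_j),\qquad r_0=z_0,\qquad r_j=z_j-s_j\quad(1\le j\le M).$$
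We regard $z$, $r$ and $D$ as elements of the Hilbert space $H^{M+1}$.

**Lemma 4.3.** *Under (C2) and this normalization, every $z\in H^{M+1}$ satisfies*
$$\langle D,r\rangle\ge\frac2M\|z\|^2,\qquad\|D\|\le M\|z\|,\qquad\|r\|\le2M\|z\|.$$

**Proof.** We have $\|s_j\|,\|v_j\|\le\|x_j\|$ and $\|d_j\|\le\frac12\|z_j\|$. We estimate the four parts of $\langle D,r\rangle$ in turn.

*The terms $\delta_j$.* Extend the chain by $x_0=x_1$ and $x_{M+2}=x_{M+1}$, and put $s_0=s_1$ and $\delta_0=-z_1$. Then $x_{j+2}-x_j=\frac12(-1)^j\delta_j$ for $0\le j\le M$. Lemma 2.2 gives
$$(-1)^j[h(x_{j+2})-h(x_j)]\ge\tfrac12\langle s_j,\delta_j\rangle-\tfrac18\|\delta_j\|^2.$$
The sum of the left sides over $0\le j\le M$ telescopes to zero. Therefore
$$\sum_{j=0}^M\langle s_j,\delta_j\rangle\le\frac14\sum_{j=0}^M\|\delta_j\|^2.$$
Expanding the squares shows that $\sum_{j=1}^M\langle z_j,\delta_j\rangle=\frac12\sum_{j=0}^M\|\delta_j\|^2$. Also $\frac14\|\delta_0\|^2+\langle s_0,\delta_0\rangle\ge-\|s_0\|^2\ge-\|z_0\|^2$. Together these give
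$$\sum_{j=1}^M\langle\delta_j,r_j\rangle\ge\frac14\sum_{j=1}^M\|\delta_j\|^2-\|z_0\|^2.\tag{8}$$

*The terms $d_j$.* For $1\le j<M$ we have $r_j-r_{j+1}=\delta_j+s_{j+1}-s_j$. By (C2),
$$\langle d_j,r_j-r_{j+1}\rangle\ge\frac{\|z_j\|^2}{4\kappa}-\frac12\|z_j\|\|\delta_j\|\ge\frac{\|z_j\|^2}{8\kappa}-\frac\kappa2\|\delta_j\|^2.$$
Summation by parts gives
$$\frac1{4\kappa}\sum_{j=1}^M\langle d_j-d_{j-1},r_j\rangle\ge\sum_{j=1}^M\Big(\frac{\|z_j\|^2}{32\kappa^2}-\frac{\|\delta_j\|^2}8\Big).\tag{9}$$
The term $j=M$ may be included on the right because $\delta_M=z_M$ makes it nonpositive.

*The terms $v_j$.* Applying (C2) to the points $x_j$ and $0$, we find
$$-\langle v_j,r_j\rangle\ge\frac{\|x_j\|^2}\kappa-\|x_j\|\|z_j\|\ge\frac{\|x_j\|^2}{2\kappa}-\frac\kappa2\|z_j\|^2.$$
Hence
$$-\frac1{32\kappa^3}\sum_{j=1}^M\langle v_j,r_j\rangle\ge\sum_{j=1}^M\Big(\frac{\|x_j\|^2}{64\kappa^4}-\frac{\|z_j\|^2}{64\kappa^2}\Big).\tag{10}$$

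*The term $D_0$.* Young's inequality and the convexity of $\|\cdot\|^2$ give
$$\langle D_0,r_0\rangle\ge2\|z_0\|^2-\frac2M\sum_{j=1}^M\|x_j\|^2.\tag{11}$$

Adding (8)–(11) and using $M\ge128\kappa^4$, we get
$$\langle D,r\rangle\ge\|z_0\|^2+\frac1{64\kappa^2}\sum_{j=1}^M\|z_j\|^2\ge\frac2M\|z\|^2.$$

For the upper bounds, note that $\|x_j\|\le\sqrt M\|z\|$ and $\|x_j-z_0\|\le\frac12\sqrt M\|z\|$ for $1\le j\le M$. Thus $\|r\|\le(1+M)\|z\|$ and, since $M\ge128$,
$$\|D\|\le\Big(2\sqrt M+2+\frac14+\frac M{32}\Big)\|z\|\le M\|z\|.\qquad\square$$

**Lemma 4.4.** *Under (C2), after $i$ chain steps with target $w$, started from $(u,0,\dots,0)$, we have*
$$\|Vz_0-w\|\le\sqrt2\,\kappa\,(1-\omega^{M+2})^{i/2}\|Vu-w\|.$$

**Proof.** Put $\lambda_j=\omega^{M+1-j}\le\omega$ and
$$\Phi(z)=\sum_{j=0}^M\lambda_j^{-1}\|r_j\|^2.$$
The point $x_j$ depends only on $z_0,\dots,z_{j-1}$. A chain step therefore changes $s_j$ by at most $\sum_{l<j}\lambda_l\|D_l\|$. So we can write
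$$r_j^+=r_j-\lambda_j(D_j+t_j),\qquad t_0=0,\qquad\|t_j\|\le\sum_{l<j}\omega^{j-l}\|D_l\|.$$
Young's convolution inequality gives $\|t\|\le2\omega\|D\|\le\|D\|$. By Lemma 4.3,
$$\begin{aligned}\Phi(z^+)-\Phi(z)&\le-2\langle D,r\rangle+2\|r\|\|t\|+\omega\|D+t\|^2\\&\le\Big(-\frac4M+12\omega M^2\Big)\|z\|^2=-\frac{\|z\|^2}M.\end{aligned}$$
Since $\Phi(z)\le4M^2\omega^{-M-1}\|z\|^2$, it follows that $\Phi(z^+)\le(1-\omega^{M+2})\Phi(z)$.

We always have $\|z_0\|^2\le\lambda_0\Phi(z)$. At the starting point, $\lambda_0\Phi\le\sum_{j=0}^M\omega^j\|u\|^2\le2\|u\|^2$. Thus $\|z_0\|^2\le2(1-\omega^{M+2})^i\|u\|^2$ after $i$ steps. The claim follows from $\|Vz_0-w\|\le L\|z_0\|$ and $L\|u\|\le\kappa\|Vu-w\|$. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $T,A,g,m$ be Lipschitz, let (C1) hold, and let $g-m$ or $T-A$ satisfy (C2). Choose the corresponding $V,\rho,q$ satisfying (3), for example as in Lemma 3.2. Then (2) has a unique solution $u^*$. For*
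$$J=\Big\lceil2\omega^{-M-2}\log\frac{6\kappa}{1-q}\Big\rceil,$$
*any $u_0\in H$ and any $\alpha_n\in[0,1]$, Algorithm 3.1 satisfies*
$$\|u_n-u^*\|\le\kappa\prod_{i=0}^{n-1}\Big(1-\frac{1-q}2\,\alpha_i\Big)\|u_0-u^*\|.\tag{12}$$
*In particular, $u_n\to u^*$ strongly if $\sum\alpha_n=\infty$, and linearly if $\inf\alpha_n>0$. Each iteration uses one projection and at most $\exp(C\kappa^4\log2\kappa)\log\frac2{1-q}$ evaluations of the operators, where $C$ is an absolute constant.*

**Proof.** Existence and uniqueness follow from Lemma 4.2. Put $b_n=\|Vu_n-Vu^*\|$. Since $R(u^*)=0$, inequality (3) gives $\|R(u_n)\|\le2b_n$. Writing $w_n=(1-\alpha_n)Vu_n+\alpha_n(V-R)u_n$, we also get
$$\|w_n-Vu^*\|\le\big(1-(1-q)\alpha_n\big)b_n.$$
By Lemma 4.4 and the choice of $J$,
$$\|Vu_{n+1}-w_n\|\le\frac{1-q}4\|Vu_n-w_n\|=\frac{1-q}4\alpha_n\|R(u_n)\|\le\frac{1-q}2\alpha_nb_n.\tag{13}$$
Hence $b_{n+1}\le(1-\frac{1-q}2\alpha_n)b_n$. This proves (12), because $V$ is $L$-Lipschitz and expansive with constant $L/\kappa$. An iteration evaluates the operators at no more than $MJ+1$ points, which gives the last assertion. $\square$

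**Theorem 4.2.** *In Theorem 4.1, assume (C3) in place of (C2), and let*
$$J=\Big\lceil\frac{320L^2}{\chi^3\ell^2}\log\frac6{1-q}\Big\rceil.$$
*Then Algorithm 3.2 satisfies (12), with $L/(\ell-k)$ in place of the factor $\kappa$.*

**Proof.** Since (C3) implies (C2), the solution exists and is unique. Lemma 4.1 gives (13). The rest of the preceding proof applies, since $V$ is $L$-Lipschitz and expansive with constant $\ell-k$. $\square$

Next we show that no polynomial bound is possible under (C2).

**Theorem 4.3.** *Let $\kappa\ge4$ and $N\ge1$, and let $H$ be separable and infinite-dimensional. Consider any deterministic method that evaluates the operators at fewer than $N$ points. There is a problem (2) with $K=H$, $A=m=0$, $T=g$ affine and $\|T(0)\|=1$, satisfying (C1) and (C2) with $L=1$ and the given $\kappa$, on which the output $u$ satisfies*
$$\|Tu\|\ge\exp\big(-6Ne^{-\pi\kappa/8}\big).$$

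For these problems $R=T$ when $\rho=1$, so (3) holds with $q=0$. Even so, halving the residual takes $\exp(\Omega(\kappa))$ evaluations.

**Proof.** Let $\Sigma=\{\zeta\in\mathbb C:|\zeta|\le1,\ |\operatorname{Re}\zeta|\ge1/\kappa\}$. Let $p$ be a polynomial of degree at most $N$ with $|p|\le1$ on $\Sigma$. The set $\Sigma$ contains the disc $|\zeta-\frac12|\le\frac14$. The maximum principle, applied to $p(\zeta)/(\zeta-\frac12)^N$ outside this disc, gives $|p|\le6^N$ on the unit disc.

On the boundary of the rectangle $|x|\le1/\kappa$, $|y|\le\frac12$, we therefore have
$$\log|p(x+iy)|\le\sqrt2\,N\log6\;\frac{\cos(\pi\kappa x/4)\cosh(\pi\kappa y/4)}{\cosh(\pi\kappa/8)}.$$
The right side is harmonic, so the inequality also holds at the origin. Thus
$$|p(0)|\le C_N:=\exp\big(6Ne^{-\pi\kappa/8}\big).$$

By the Hahn–Banach and Riesz theorems, evaluation at $0$ on polynomials of degree at most $N$ is represented by a measure on $\Sigma$ of total variation at most $C_N$. Let $\mathbb P$ be its normalized variation. Then $|p(0)|\le C_N\|p\|_{L^2(\mathbb P)}$ for all such polynomials.

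Let $W$ be multiplication by $\zeta$ on the complex space $L^2(\mathbb P)$, and let $X_j$ be the span of $1,\zeta,\dots,\zeta^{j-1}$. We have shown that
$$\|Wy-1\|\ge C_N^{-1}\quad\forall y\in X_N.\tag{14}$$
No $X_j$ with $j\le N$ is invariant under $W$, since it would then contain $W^{-1}1$. So there are orthonormal vectors $e_1=1,e_2,\dots,e_N$ such that $e_1,\dots,e_j$ span $X_j$.

Identify $H$ with complex $\ell^2$, regarded as a real space. For a complex linear isometry $U:L^2(\mathbb P)\to H$, put
$$Tx=g(x)=UWU^*x+(I-UU^*)x-Ue_1.$$
This operator is $1$-Lipschitz and expansive with constant $1/\kappa$, so (C1) holds. Let $S_0$ be multiplication by the sign of $\operatorname{Re}\zeta$, and put $S=US_0U^*+I-UU^*$. Then (C2) holds with $h(x)=\frac12\langle Sx,x\rangle$.

We choose $U$ while the method runs. We may assume that it makes exactly $N-1$ queries $x_1,\dots,x_{N-1}$ and outputs $x_N$. Fix a unit vector $Ue_1$. After the query $x_j$, choose a unit vector $Ue_{j+1}$ orthogonal, in the complex sense, to $x_1,\dots,x_j$ and $Ue_1,\dots,Ue_j$. At the end, map $X_N^\perp$ isometrically into the orthogonal complement of all the vectors $x_j$ and $Ue_j$, $j\le N$.

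Then $U^*x_j\in X_j$ for every $j$. Each answer $Tx_j$ thus depends only on $x_j$ and $Ue_1,\dots,Ue_{j+1}$, so the construction is consistent. By (14),
$$\|Tx_N\|\ge\|U^*Tx_N\|=\|WU^*x_N-1\|\ge C_N^{-1}.\qquad\square$$

**Remark 4.1.** Condition (C1) is necessary for Lipschitz stability that is uniform in $K$. Replace $A,m$ by $A+f,m+y$ with constant vectors $f,y$. Suppose that, for every $K$, solutions of the perturbed problems satisfy
$$\|u-u'\|\le C(\|f-f'\|+\|y-y'\|).$$
Take $u\ne v$, and put $a=Gu-Gv$ and $b=Fu-Fv$. The choice $K=\{0\}$, $y=Gu$, $y'=Gv$, $f=f'$ gives $\|u-v\|\le C\|a\|$.

Now let $K$ be the segment $[Gu,Gv]$ and let $y=y'=0$. Then $u$ is a solution for $f=Fu$, and $v$ is a solution for $f'=Fu-\max\{\langle a,b\rangle,0\}\,a/\|a\|^2$. Hence
$$\langle a,b\rangle\ge C^{-1}\|a\|\|u-v\|\ge C^{-2}\|u-v\|^2.$$

**Remark 4.2.** Condition (C2) cannot simply be omitted. Let $K=H=\ell^2$, $A=m=0$ and $Tu=g(u)=(-1,u_1,u_2,\dots)$. Then (C1) holds, but (2) has no solution. For every $\ell>0$ this operator is $\ell I$ plus an $(\ell+1)$-Lipschitz operator. So the bound $k/\ell<1$ in Special Case III(a), throughout which Theorem 4.1 applies, cannot be replaced by $k/\ell<c$ for any $c>1$.

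## References

[1] E. Al-Shemas, Iterative methods for solving general nonlinear quasi-variational inequalities, published online 1 January 2014.

[2] A. Bensoussan and J.-L. Lions, Impulse Control and Quasi-Variational Inequalities, Gauthier-Villars, Paris (1984).

[3] Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, Discrete Contin. Dyn. Syst., **31**, 1383–1396 (2011).

[4] G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control, arXiv:1909.02934.

[5] B. He, Inexact implicit methods for monotone general variational inequalities, Math. Program., **86**, 199–217 (1999).

[6] B. K. Le, M. N. Dao and M. Théra, Solving non-monotone inclusions using monotonicity of pairs of operators, arXiv:2501.13637.

[7] B. K. Le, Z. Mazgouri and M. Théra, Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem, arXiv:2609.27974.

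[8] G. Smith and A. Jalilzadeh, Residual feedback for transformed-state equilibrium seeking via general variational inequalities, arXiv:2609.36286.

[9] A. Alacaoglu, D. Kim and S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity, arXiv:2402.05071.

[10] J. Abernethy, K. A. Lai and A. Wibisono, Last-iterate convergence rates for min-max optimization, arXiv:1906.02027.

[11] S. Campanato, On the condition of nearness between operators, Ann. Mat. Pura Appl., **167**, 243–256 (1994).

[12] H. Shugart and J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, preprint (2025).

[13] J.-M. Peng, Equivalence of variational inequality problems to unconstrained minimization, Math. Program., **78**, 347–355 (1997).

[14] M. E. Fisher and A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc., **54**, 417–425 (1958).

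[15] A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity, **8**, 153–175 (1992).

[16] T. A. Driscoll, K.-C. Toh and L. N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev., **40**, 547–578 (1998).

[17] A. Ostrowski and H. Schneider, Some theorems on the inertia of general matrices, J. Math. Anal. Appl., **4**, 72–84 (1962).
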